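# Fractal Rates of Privacy in Two-Terminal Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users wish to test between two simple hypotheses so that neither learns much about the other's observation beyond what the true hypothesis reveals. We ask at what rates this privacy error can vanish when the users have no correlated randomness. For hypotheses with full support, we show that the optimal privacy error with $n$ samples can be $n^{-\gamma+o(1)}$ for every real $\gamma\ge 1/2$, and for no other $\gamma>0$. In our constructions, $2\gamma$ is the dimension of a fractal generated by the conditional distributions of the hypotheses. Ternary observations already give every $\gamma\in[1/2,1)$. When $\gamma>1/2$, the optimal rate takes $\Theta(\log n)$ messages.

## I. Introduction

Hypothesis testing with data held at two terminals has long been studied under communication constraints [2], [3]. Narayanan, Mishra and Prabhakaran [1] imposed a privacy constraint instead: whatever a user has observed, the protocol should tell that user almost nothing about the other's observation once the true hypothesis is given. They found the optimal error exponents when oblivious transfer correlations are available. They also showed that, without such correlations, independence cannot be tested privately.

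In independence testing, neither user can decide alone. Consider the seemingly easier case where Alice can decide alone and Bob cannot. She may not simply announce her decision, since for some observations of Bob it is close to a coin toss determined by her data. If she blurs her decision boundary, the privacy error falls to roughly $n^{-1/2}$. *Can the users do better without correlated randomness, and which rates of decay can be optimal?*

We begin with a family of ternary hypotheses whose optimal privacy error is $n^{-d/2}$ up to a logarithmic factor, where $d$ is the box dimension of the graph of a Takagi function.

Our main result is that the possible powers of $n$ are exactly the real numbers $\gamma\ge1/2$. Both results rest on general bounds in terms of the attractor of an iterated function system. The converse holds for protocols of any length. The protocol exchanges logarithmically many messages whose contents the recipient can almost surely predict, followed by one informative bit. The predictable messages cannot be dispensed with.

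The closest earlier work is [1], whose definition we use unchanged. Andoni et al. [9] ask for secure computation of a good test, and Kurri et al. [10] hide the distribution within a composite hypothesis from a server. Those are different privacy requirements. Private computation of a fixed finite function without correlated randomness is studied in [4]–[8]. Our successive eliminations resemble the decompositions of Kushilevitz and Beaver [4], [5], and our converse adapts the frontier arguments of [6], [7]. We apply them to quantiles of likelihoods, so that the loss is a covering number rather than the exponential number of inputs. The last message of our protocol is an exponential mechanism [11]. The facts about attractors are due to Hutchinson and Hata [12], [13]. Bi-Hölder curves built from lacunary series go back to Assouad [14], and Weierstrass-type versions appear in [15]. We prove the polynomial version that we need.

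## II. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite, with probability simplices $\Delta_X,\Delta_Y$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\|\cdot\|_{\rm TV}$ for half of it, $\mathsf p(\cdot|\cdot)$ for a conditional distribution, $T_{x^n}$ for the type of $x^n$, and $q^n$ for a product distribution.

For a subset $A$ of a simplex, $A^{+\epsilon}$ is its closed $\epsilon$-neighborhood in that simplex. An $\epsilon$-net of $A$ is a set $E\subseteq A$ with $A\subseteq E^{+\epsilon}$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the hypotheses and on the correctness error $\delta$. They may change from line to line.

## III. Problem Statement

Under hypothesis $\theta\in\{0,1\}$, the pair $(X^n,Y^n)$ is i.i.d. according to $P^\theta$. Throughout, we assume full support:
$$\kappa:=\min_{\theta,x,y}P^\theta(x,y)>0 .$$
Alice holds $X^n$ and Bob holds $Y^n$. Their private random variables $W_A,W_B$ are finite-valued and independent of each other and of the observations. The users are honest but curious. They alternately send finitely many messages over arbitrary finite alphabets, and then each outputs a decision. The views $V_A,V_B$ consist of the user's observation, the user's randomness and the transcript.

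**Definition 1** ([1]). A protocol is *$(n,\delta,\mu)$-private* if the following hold for $\theta=0,1$.

*Correctness:* Each user outputs $1-\theta$ with probability at most $\delta$.

*Privacy:* For every $y^n,w_B$, conditioned on $(y^n,w_B,\theta)$,
$$\Pr\big(\|\mathsf p(X^n|y^n,\theta)-\mathsf p(X^n|V_B,\theta)\|_{\rm TV}\ge\mu\big)\le\mu,$$
and likewise with the users exchanged.

**Definition 2.** Fix $\delta\in(0,1/2)$. Let $\mu_n$ be the infimum of the $\mu$ for which an $(n,\delta,\mu)$-private protocol exists. Let $\mu_n(R)$ be the same infimum over protocols with at most $R$ messages. The hypotheses have *privacy order* $\gamma$ if $\mu_n=n^{-\gamma+o(1)}$.

All bounds on these quantities are asserted for sufficiently large $n$.

If both marginals depend on $\theta$, the users need not communicate, and $\mu_n=0$. If neither does, $\mu_n$ stays bounded away from zero (Section V-C). Up to symmetry, the remaining case is
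$$q_0:=P^0_X\ \ne\ q_1:=P^1_X,\qquad p:=P^0_Y=P^1_Y. \tag{1}$$

## IV. Results

**Example 1.** Let $\mathcal X=\mathcal Y=\{-1,0,1\}$ and $\lambda\in[1/2,1)$. Put
$$\eta=1-\sqrt\lambda,\quad q_0=\Big(\frac{1+\eta}4,\frac12,\frac{1-\eta}4\Big),\quad e=(1,-2,1),\quad Z=\sum_x\frac{e(x)^2}{q_0(x)}.$$
The hypotheses are $P^1(x,y)=P^0(-x,y)$ and
$$P^0(x,y)=\tfrac1{\sqrt2}\,q_0(x)\mathbf 1[x=y]+\big(1-\tfrac1{\sqrt2}\big)q_0(x)q_0(y)+\big(\sqrt\lambda-\tfrac1{\sqrt2}\big)\frac{e(x)e(y)}Z .$$

**Theorem 2.** In Example 1, with $\gamma=1+\frac12\log_2\lambda$,
$$c\,n^{-\gamma}\ \le\ \mu_n\ \le\ \mu_n(C\log n)\ \le\ C\Big(\frac{\log n}{n}\Big)^{\gamma}. \tag{2}$$

For instance, $\lambda=3/4$ gives privacy order $\log_43$. Larger alphabets give all the remaining orders.

**Theorem 3.** A real number $\gamma>0$ is the privacy order of some pair of full-support hypotheses if and only if $\gamma\ge1/2$. For every such $\gamma$, some pair satisfies (2). For any pair of order $\gamma>1/2$, attaining privacy error $n^{-\gamma+o(1)}$ requires at least $(\gamma-\frac12-o(1))\log_2n$ messages.

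To state the general bounds behind these theorems, assume (1) and define
$$f_\theta(q)=\sum_xq(x)P^\theta_{Y|X}(\cdot|x),\qquad g_\theta(r)=\sum_yr(y)P^\theta_{X|Y}(\cdot|y).$$
For sets, write $f(A)=f_0(A)\cup f_1(A)$ and $g(B)=g_0(B)\cup g_1(B)$.

All four maps are $(1-\kappa)$-Lipschitz on signed measures of mass one. By Hutchinson's theorem [12], there is a unique pair of nonempty compact sets of such measures with
$$\mathcal B=f(\mathcal A),\qquad \mathcal A=g(\mathcal B).$$
We call $\mathcal A=\bigcap_j(g\circ f)^j(\Delta_X)$ the *attractor*. Since $f_\theta(q_\theta)=p$ and $g_\theta(p)=q_\theta$, we have $q_0,q_1\in\mathcal A$ and $p\in\mathcal B$.

Let $N(\epsilon)$ be the least size of an $\epsilon$-net of $\mathcal A$. Let $L(\epsilon)$ be the least number of steps of length at most $\epsilon$ that lead from $q_0$ to $q_1$ through points of $\mathcal A$, or $\infty$ if there is no such chain.

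**Theorem 4.** Assume (1).

(i) If $\mathcal A$ is disconnected, then $O(1)$ messages suffice to make both errors exponentially small in $n$.

(ii) If $\mathcal A$ is connected, then
$$\frac{c}{N(n^{-1/2})}\ \le\ \mu_n\ \le\ \mu_n(C\log n)\ \le\ \frac{C}{L\big(C\sqrt{\log n/n}\big)} .$$

(iii) If $\mathcal A$ is connected, then $\mu_n(R)\ge c/(R\,2^R\sqrt n)$ for every $R\ge1$.

To see why the attractor appears, suppose Bob's type is $r$. Given $\theta$, he already knows that Alice's type is within about $n^{-1/2}$ of $g_\theta(r)$. She can therefore safely confirm that her type is near $g(\Delta_Y)$. After that, Bob can safely confirm that his type is near $f(g(\Delta_Y))$, and so on. Each confirmation shrinks the set of observations against which later messages must be private. In the end, Alice's decision probability need only vary slowly *along the attractor*. The longer the route from $q_0$ to $q_1$, the more slowly it can vary.

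Since $N(\epsilon)=O(\epsilon^{1-k})$ for $k=\min(|\mathcal X|,|\mathcal Y|)$, a privacy order cannot exceed $(k-1)/2$. Thus a binary alphabet allows no positive order other than $1/2$, and Example 1 fills the ternary range apart from its endpoint.

We do not claim that the two sides of (ii) match for every attractor, or that every pair has a privacy order.

## V. Proof Sketches

This section derives the theorems from lemmas and claims. Every proof omitted here is given in the Appendix.

### A. Proof Sketch for Theorem 2

An involution $S$ of $\mathcal X$ acts on measures by $(Sq)(x)=q(Sx)$. Write $\Phi=g_0\circ f_0$.

**Lemma 5.** Let $P^1(x,y)=P^0(Sx,y)$. Suppose a continuous curve $\Gamma$ of signed measures of mass one satisfies
$$\Phi\Gamma(s)=\Gamma(s/2),\qquad S\Gamma(s)=\Gamma(1-s),\qquad 0\le s\le1. \tag{3}$$
Then $P^0_Y=P^1_Y$, $q_0=\Gamma(0)$, $q_1=\Gamma(1)$ and $\mathcal A=\Gamma([0,1])$.

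*Proof.* Relabeling $X$ does not change the law of $Y$. The unique fixed point of $\Phi$ is $q_0$, and $q_1=Sq_0$. Also $f_1=f_0\circ S$ and $g_1=S\circ g_0$. Hence $K=\Gamma([0,1])$ satisfies $g(f(K))=\Phi K\cup S\Phi K=K$, and uniqueness gives $K=\mathcal A$. ∎

**Claim 6.** Example 1 has full support and satisfies (1). Its attractor is an arc with $N(\epsilon)\le C\epsilon^{-d}$ and $L(\epsilon)\ge c\epsilon^{-d}$ for small $\epsilon$, where $d=2+\log_2\lambda$.

Theorem 2 follows from this claim and Theorem 4(ii).

### B. Proof Sketch for Theorem 3

*Overview:* We first build a self-affine arc of any prescribed dimension. We then place it in a simplex so that its halving map becomes the $\Phi$ of a joint distribution. The obstacle is that $\Phi$ is necessarily self-adjoint, in an inner product determined by the arc's own endpoint.

**Lemma 7.** For each $H\in(0,1)$ there is a curve $\Gamma:[0,1]\to\mathbb R^k$, for some $k$, with $\|\Gamma(s)-\Gamma(s')\|\asymp|s-s'|^H$ and the following properties.

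(a) $\Gamma(0)=(-1,0,\dots,0)$.

(b) $\Gamma_i(1-s)=\pi_i\Gamma_i(s)$, where $\pi_i\in\{\pm1\}$ and $\pi_1=-1$.

(c) $\Gamma(s/2)-\Gamma(0)=Q\,\mathrm{diag}(\lambda_1,\dots,\lambda_k)\,Q^{-1}(\Gamma(s)-\Gamma(0))$, where $Q$ is unit lower triangular and every $\lambda_i\in(0,1)$.

**Lemma 8.** For any continuous curve satisfying (a)–(c), there are a full-support $P^0$, an involution $S$ and an injective affine map $\iota$ such that $\iota\circ\Gamma$ satisfies (3).

Given $\gamma>1/2$, take $H=1/(2\gamma)$. By Lemmas 5, 7 and 8, some pair satisfying (1) has as its attractor an arc from $q_0$ to $q_1$ on which distances are $\asymp|s-s'|^H$. Hence $N(\epsilon)\asymp L(\epsilon)\asymp\epsilon^{-2\gamma}$, and Theorem 4(ii) gives (2). Theorem 2 covers $\gamma=1/2$.

Conversely, a pair of positive order satisfies (1) up to symmetry, and its attractor is connected by Theorem 4(i). Since $L(\epsilon)\ge\|q_0-q_1\|/\epsilon$, part (ii) gives $\gamma\ge1/2$. Part (iii) gives the bound on the number of messages. ∎

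### C. Proof Sketch for Theorem 4 (Converse)

*Overview:* We stop the protocol when one user's likelihood first ceases to be nearly constant over a connected family of input distributions. The other user's likelihood is still nearly constant at that moment. So the change is visible to that user, on inputs drawn from one of a few test distributions.

**Lemma 9.** Suppose $P^0_Y=P^1_Y=p$, and allow $q_0=q_1$. There is $c>0$ for which the following holds. Let $R\ge1$, and let
$$\Delta_X\supseteq A_0\supseteq\dots\supseteq A_R\supseteq\{q_0,q_1\},\qquad \Delta_Y\supseteq B_0\supseteq\dots\supseteq B_R\ni p$$
be connected sets. Let $E_X\subset\Delta_X$ and $E_Y\subset\Delta_Y$ be finite sets such that, with $\epsilon=c/\sqrt n$,
$$A_j\subseteq g(E_Y\cap B_{j-1})^{+\epsilon},\qquad B_j\subseteq f(E_X\cap A_{j-1})^{+\epsilon}\qquad(1\le j\le R).$$
Then $\mu_n(R)\ge c/(|E_X|+|E_Y|)$.

*Proof.* Take an $(n,\delta,\mu)$-private protocol, padded to exactly $R$ messages. Since $W_A$ and $W_B$ are independent, the probability of a partial transcript $t$ factors as $u_t(x^n)v_t(y^n)$. A message from Alice changes only $u$, a message from Bob changes only $v$, and both equal $1$ initially.

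Draw $Y^n\sim r^n$. Given $Y^n$, draw $X^n$ and $\tilde X^n$ independently through the memoryless channel $P^\theta_{X|Y}$. Define the leakage to Bob
$$\beta_t(r,\theta)=\mathbb E\big[v_t(Y^n)\,|u_t(X^n)-u_t(\tilde X^n)|\big].$$
Define the leakage to Alice, $\alpha_t(q,\theta)$, symmetrically.

**Claim 10.** For every prefix-free set of partial transcripts and all $q,r,\theta$, the sums of $\alpha_t(q,\theta)$ and of $\beta_t(r,\theta)$ over the set are each at most $8\mu$.

Fix $0<\sigma\le\sigma_0$ with $1-5\sigma>2\delta$, where $\sigma_0$ comes from Lemma 16. Require $c\le\sigma\sqrt{\kappa/2}$. For $t$ of length $j$, set
$$\underline u_t=\max\{z:\ q^n(u_t<z)\le\sigma\ \ \forall q\in A_j\},\qquad \overline u_t=\min\{z:\ q_0^n(u_t>z)\le\sigma\}.$$
Define $\underline v_t,\overline v_t$ in the same way from $B_j$ and $p$, and let $m_t=\overline u_t\overline v_t$.

Call $t$ *flat* if $\underline u_t\ge(1-\sigma)\overline u_t$ and $\underline v_t\ge(1-\sigma)\overline v_t$. The empty transcript is flat. Let $F$ consist of the non-flat $t$ all of whose proper prefixes are flat. Let $G$ consist of the full transcripts all of whose prefixes, including themselves, are flat. Every full transcript has exactly one prefix in $F\cup G$.

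**Claim 11.** For $t\in F$,
$$m_t\le C\sum_{\theta}\Big(\sum_{q\in E_X}\alpha_t(q,\theta)+\sum_{r\in E_Y}\beta_t(r,\theta)\Big).$$

**Claim 12.** We have $\sum_{t\in F\cup G}m_t\ge1-16\mu/\kappa$ and $\sum_{t\in G}m_t\le2\delta/(1-5\sigma)$.

Together, the three claims give
$$1-\frac{2\delta}{1-5\sigma}\ \le\ \frac{16\mu}\kappa+C\mu\,(|E_X|+|E_Y|).$$
The left side is a positive constant, which proves the lemma. ∎

If $q_0=q_1$, choosing $A_j=E_X=\{q_0\}$ and $B_j=E_Y=\{p\}$ gives $\mu_n\ge c$, as stated in Section III.

For part (ii), take $A_j=\mathcal A$ and $B_j=\mathcal B$. The set $\mathcal B$ is connected because $f_0(\mathcal A)$ and $f_1(\mathcal A)$ both contain $p$. Let $E_X$ be a smallest $c/\sqrt n$-net of $\mathcal A$, and let $E_Y=f(E_X)$. Since the maps are contractions, Lemma 9 applies for every $R$. In fixed dimension, $N(c/\sqrt n)\le CN(1/\sqrt n)$, so the lower bound in (ii) follows.

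Part (iii) follows from the next claim.

**Claim 13.** If $\mathcal A$ is connected, the conditions of Lemma 9 can be met with $|E_X|+|E_Y|\le CR\,2^R\sqrt n$.

### D. Proof Sketch for Theorem 4 (Achievability)

*Description of the protocol:* Fix $\epsilon,\xi>0$ and an integer $J\ge1$. Define
$$A_0=\Delta_X,\qquad B_j=f(A_{j-1})^{+\epsilon},\qquad A_j=g(B_j)^{+\epsilon}.$$
Then $A_j\supseteq\mathcal A$ and $B_j\supseteq\mathcal B$. Let $\ell(q)$, possibly infinite, be the least number of steps of length at most $2\epsilon$ from $q_0$ to $q$ through points of $A_J$. Fix an integer $\Lambda$ with $4\le\Lambda\le\ell(q_1)$.

1. For $j=1,\dots,J$, Bob announces whether $T_{y^n}\in B_j$, and then Alice announces whether $T_{x^n}\in A_j$. At the first "no", both stop and output $0$.
2. Alice computes $z=\xi\big(\min\{\ell(T_{x^n}),\Lambda\}-\Lambda/2\big)$. She sends a bit that equals $1$ with probability $e^z/(1+e^z)$. Both users output this bit.

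**Claim 14.** Let $k=\max(|\mathcal X|,|\mathcal Y|)$ and $\zeta=2k\,e^{-2n\epsilon^2/k^2}<1$. The protocol is $(n,\ 2\zeta+e^{-\xi\Lambda/4},\ \xi+3\sqrt\zeta)$-private.

By contraction, every point of $A_J$ is within $2(1-\kappa)^{2J}+\epsilon/\kappa$ of $\mathcal A$. Choose $J=O(\log(1/\epsilon))$ to make this at most $2\epsilon/\kappa$. Moving each point of a chain to a nearest point of $\mathcal A$ shows that
$$\ell(q_1)\ge L(6\epsilon/\kappa).$$

Suppose $\mathcal A$ is disconnected. By Lemma 15, it is the disjoint union of the compact sets $g_0(\mathcal B)\ni q_0$ and $g_1(\mathcal B)\ni q_1$. So $\ell(q_1)=\infty$ for a small constant $\epsilon$. Taking $\xi=2^{-n}$ and $\Lambda=4^n$ proves (i).

Suppose $\mathcal A$ is connected. Take
$$\epsilon=k^2\sqrt{\ln n/n},\qquad \Lambda=L(6\epsilon/\kappa),\qquad \xi=4\ln(2/\delta)/\Lambda .$$
Then $\Lambda$ is finite and tends to infinity. The even-numbered points of a shortest chain are pairwise more than $6\epsilon/\kappa$ apart, so $\Lambda=O(n^{k/2})$. Thus $\sqrt\zeta=O(n^{-k^2})=O(1/\Lambda)$, and Claim 14 gives the upper bound in (ii). ∎

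## References

[1] V. Narayanan, M. Mishra, V. M. Prabhakaran, "Private two-terminal hypothesis testing," arXiv:2005.05961, 2020.

[2] R. Ahlswede, I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, 1986.

[3] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, 1987.

[4] E. Kushilevitz, "Privacy and communication complexity," FOCS, 1989.

[5] D. Beaver, "Perfect privacy for two-party protocols," DIMACS Workshop on Distributed Computing and Cryptography, 1989.

[6] H. K. Maji, M. Prabhakaran, M. Rosulek, "Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation," TCC, 2009.

[7] R. Künzler, J. Müller-Quade, D. Raub, "Secure computability of functions in the IT setting with dishonest majority and applications to long-term security," TCC, 2009.

[8] S. Basu, H. A. Khorasgani, H. K. Maji, H. H. Nguyen, "Geometry of secure two-party computation," FOCS, 2022.

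[9] A. Andoni, T. Malkin, N. S. Nosatzki, "Two party distribution testing: Communication and security," ICALP, 2019.

[10] G. R. Kurri, V. Narayanan, V. M. Prabhakaran, K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760, 2026.

[11] F. McSherry, K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[12] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, 1981.

[13] M. Hata, "On the structure of self-similar sets," *Japan J. Appl. Math.*, 1985.

[14] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, 1983.

[15] Z. Buczolich, A. Käenmäki, B. Maga, "Level sets of prevalent Weierstrass functions," preprint, 2025.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix A: Some Useful Lemmas

**Lemma 15** (cf. [13]). The attractor is connected if and only if $g_0(\mathcal B)\cap g_1(\mathcal B)\ne\emptyset$.

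*Proof.* If these two compact sets are disjoint, they disconnect $\mathcal A$. Suppose they meet. If $A\supseteq\mathcal A$ is connected, so is $f(A)\supseteq\mathcal B$, since both its parts contain $p$. If $B\supseteq\mathcal B$ is connected, so is $g(B)$, since its parts meet. Hence $\mathcal A$ is a decreasing intersection of compact connected sets, and is connected. ∎

We use the general hypercontractivity theorem [16, Ch. 10] in the following form. Let $q$ have all entries at least $\kappa$. Let $\mathsf T_\rho$ be the operator on $L^2(q^n)$ that keeps each coordinate with probability $\rho$ and otherwise resamples it from $q$. If $b>2$ and $0\le\rho\le(b-1)^{-1/2}\kappa^{1/2-1/b}$, then $\|\mathsf T_\rho\phi\|_2\le\|\phi\|_{b/(b-1)}$.

**Lemma 16.** There are $\sigma_0,c_0>0$, depending only on $\kappa$, with the following properties. For any $r,\theta$, draw $Y^n,X^n,\tilde X^n$ as in the definition of $\beta_t(r,\theta)$.

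(a) If $0<\sigma\le\sigma_0$, $\sigma/2\le\Pr(X^n\in U)\le1-\sigma/2$ and $\Pr(Y^n\in D)\le\sigma$, then
$$\Pr(X^n\in U,\ \tilde X^n\notin U,\ Y^n\notin D)\ge c_0\sigma .$$

(b) Let $\tilde Y^n$ be a conditionally independent copy of $Y^n$ given $X^n$. If $h=h(X^n,Y^n)$ satisfies $\Pr(h>m)\le1/2$, then
$$\kappa\,\mathbb E(h-m)_+\le\mathbb E|h-h(\tilde X^n,Y^n)|+\mathbb E|h-h(X^n,\tilde Y^n)| .$$

*Proof.* Let $q=g_\theta(r)$, whose entries are at least $\kappa$. The channel $(P^\theta_{X|Y}-\kappa q)/(1-\kappa)$ maps $r$ to $q$. Following it by resampling from $q$ with probability $\kappa$ gives $P^\theta_{X|Y}$. By Jensen's inequality,
$$\|\mathbb E[\phi(X^n)|Y^n]\|_2\le\|\mathsf T_{1-\kappa}\phi\|_2. \tag{4}$$

(a) Replacing $U$ by its complement if necessary, assume $s=\Pr(X^n\in U)\le1/2$. Let $w=\Pr(X^n\in U|Y^n)$. Take $b>2$ close enough to $2$ for hypercontractivity to apply with $\rho=1-\kappa$. Then (4) gives $\mathbb Ew^2\le s^{1+a}$, where $a=1-2/b\in(0,1)$. By Cauchy–Schwarz and $s\ge\sigma/2$, the probability in question is
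$$\mathbb E[w(1-w)\mathbf 1_{D^c}]\ \ge\ s-s^{1+a}-s^{(1+a)/2}\sigma^{1/2}\ \ge\ s\big(1-2^{-a}-\sqrt2\,\sigma^{a/2}\big).$$
For small $\sigma_0$, this is at least $(1-2^{-a})\sigma/4$.

(b) On mean-zero functions, $\mathsf T_{1-\kappa}$ has norm at most $1-\kappa$. By (4), a function of $X^n$ and a function of $Y^n$ have correlation at most $1-\kappa$. So the sum of the two conditional expectation operators has norm at most $2-\kappa$ on mean-zero functions. Equivalently,
$$\kappa\operatorname{Var}\phi\le\mathbb E\operatorname{Var}(\phi|Y^n)+\mathbb E\operatorname{Var}(\phi|X^n).$$
Apply this to $\phi=\mathbf 1[h>z]$ with $z\ge m$. Then $\operatorname{Var}\phi\ge\frac12\Pr(h>z)$. Also $\mathbb E\operatorname{Var}(\phi|Y^n)=\frac12\mathbb E|\phi-\phi(\tilde X^n,Y^n)|$, and similarly for the other term. Integrating over $z\ge m$ gives (b). ∎

**Lemma 17.** Let $Z,V$ be finite random variables with $\Pr(Z\notin\mathcal E)\le\zeta$, where $0<\zeta<1$. Suppose $\Pr(v|z)\le e^\xi\Pr(v|z')$ for all $v$ and all $z,z'\in\mathcal E$. Then, with probability at least $1-\sqrt\zeta$,
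$$\|\mathsf p(Z|V)-\mathsf p(Z)\|_{\rm TV}\le\xi+2\sqrt\zeta .$$

*Proof.* By Markov's inequality, $\Pr(Z\notin\mathcal E|V)\le\sqrt\zeta$ with probability at least $1-\sqrt\zeta$. In that case, conditioning on $\mathcal E$ moves the posterior by at most $\sqrt\zeta$ and the prior by at most $\zeta$. After conditioning, the posterior is pointwise at least $e^{-\xi}$ times the prior, so the two are within $\xi$. ∎

For $\lambda\in(1/2,1)$ and a continuous 1-periodic function $\varphi$, put
$$H=\log_2\frac1\lambda,\qquad h_\varphi(s)=\sum_{j\ge0}\lambda^j\varphi(2^js),\qquad K_\lambda=\sum_{i\ge0}(2\lambda)^{-i}+\sum_{i\ge1}\lambda^i .$$

**Lemma 18.** Let $0\le s<s'\le1$, and choose the integer $m$ with $\frac12<2^m(s'-s)\le1$. Then $\lambda^m\asymp(s'-s)^H$ and
$$|h_\varphi(s')-h_\varphi(s)|\le \mathrm{Lip}(\varphi)\,K_\lambda\lambda^m .$$

*Proof.* We have $\lambda^m=2^{-mH}$. The $j$th term of the series changes by at most $\mathrm{Lip}(\varphi)\lambda^j\min(2^{j-m},1)$. Sum over $j$. ∎

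## Appendix B: Examples: Missing Proofs

*Proof of Claim 6.* The last term of $P^0$ can be negative only when exactly one of $x,y$ is $0$. There $q_0(x)q_0(y)\ge\sqrt\lambda/8$. Since $Z\ge16$, such entries are at least $\eta/(8\sqrt2)>0$. The matrix $P^0$ is symmetric with marginals $q_0$, and $q_1\ne q_0$.

Use the inner product $\langle a,a'\rangle=\sum_xa(x)a'(x)/q_0(x)$, and let $\Pi$ be the orthogonal projection onto $e$. On vectors of sum zero, $f_0=g_0$ acts as $2^{-1/2}(I-\Pi)+\sqrt\lambda\,\Pi$. So $\Phi$ acts as $\frac12I+(\lambda-\frac12)\Pi$.

Let $a=q_1-q_0$. Then $\langle a,e\rangle=4\eta^2/(1-\eta^2)$. With $b=(\lambda-\frac12)\langle a,e\rangle/Z$,
$$\Phi(q_0+sa+ze)=q_0+\tfrac s2a+(\lambda z+bs)e .$$
The Takagi function $h(s)=\sum_{j\ge0}\lambda^j\operatorname{dist}(2^js,\mathbb Z)$ satisfies $h(s/2)=s/2+\lambda h(s)$ and $h(1-s)=h(s)$ on $[0,1]$. Hence
$$\Gamma(s)=q_0+sa+2b\,h(s)\,e$$
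satisfies (3), and its image is $\mathcal A$ by Lemma 5.

If $\lambda=1/2$, then $\mathcal A$ is a segment and the claim holds. Otherwise $b>0$, and $\mathcal A$ is an injective affine image of the graph of $h$. By Lemma 18, $h$ is $H$-Hölder. Covering the graph column by column gives $N(\epsilon)\le C\epsilon^{H-2}=C\epsilon^{-d}$.

Now take an $\epsilon$-chain with parameters $s_0=0,\dots,s_L=1$. Each step changes $s$ and $h(s)$ by at most $C\epsilon$. Let $C'\epsilon^H$ bound the change of $h$ over distance $C\epsilon$. Let $m$ be largest with $\lambda^m\ge8C'\epsilon^H$, so that $2^{-m}\asymp\epsilon$.

On a dyadic interval of length $2^{-m}$, the terms of $h$ with $j<m$ are affine. Those with $j>m$ vanish at the endpoints and the midpoint. So the midpoint value exceeds the mean of the endpoint values by exactly $\lambda^m/2$.

For each multiple $z$ of $2^{-m-1}$ in $[0,1]$, take the first index $i$ with $s_i\ge z$. These indices are nondecreasing in $z$, and $|h(s_i)-h(z)|\le\lambda^m/8$. Thus $h$ varies by at least $\lambda^m/4$ along each of $2^m$ consecutive portions of the chain. Therefore $CL\epsilon\ge(2\lambda)^m/4$, which gives $L\ge c\epsilon^{H-2}$. ∎

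*Proof of Lemma 7.* Let $\lambda=2^{-H}$, and choose an integer $l$ with $\lambda^{-l}\ge K_\lambda+2$. For each dyadic interval of length $2^{-l-2}$ in $[0,1]$, choose a continuous $\psi\ge0$ supported in its interior, with integral $1$. Extend $\psi$ periodically and put $\varphi(s)=\int_0^s(\psi-1)$. This function is periodic, and its values differ by at most $1$.

Take $s,s',m$ as in Lemma 18, and suppose $m\ge l$. The interval $2^{m-l}[s,s']$ contains a whole bump of some $\psi$. For the corresponding $\varphi$, the increment $\varphi(2^js')-\varphi(2^js)$ is

- at least $-2^{j-m}$ for $j\le m$;
- at least $1-2^{j-m}$ for $j=m-l$;
- at least $-1$ for $j>m$.

Hence
$$h_\varphi(s')-h_\varphi(s)\ge\lambda^{m-l}-K_\lambda\lambda^m\ge2\lambda^m .$$

Approximate $\psi-1$ on $[0,1]$, uniformly within $1/K_\lambda$, by a polynomial of integral zero. Replace $\varphi$ by the periodic extension of the primitive of this polynomial that vanishes at $0$. By Lemma 18, the increment of $h_\varphi$ remains at least $\lambda^m$.

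Split each primitive into its even and odd parts about $1/2$. We obtain finitely many polynomials $\varphi_i$, each vanishing at $0$ and $1$ and each even or odd about $1/2$. Their periodic extensions satisfy
$$\max_i|h_{\varphi_i}(s')-h_{\varphi_i}(s)|\ge\lambda^m/2\qquad\text{whenever }m\ge l. \tag{5}$$

Let $M\ge2$ bound their degrees. Take as the coordinates of $\Gamma$, in order,
$$2s-1;\qquad s(1-s)(2s-1)^{j-2}\quad(2\le j\le M);\qquad h_{\varphi_i}(s)\quad(\text{all }i).$$
Lemma 18 gives the upper Hölder bound. The lower bound follows from (5) when $m\ge l$, and from the first coordinate when $m<l$. Properties (a) and (b) are immediate.

For (c), the first $M$ coordinates of $\Gamma(s)-\Gamma(0)$ have degrees $1,\dots,M$. They form a basis of the polynomials of degree at most $M$ that vanish at $0$. Also $h_{\varphi_i}(s/2)=\varphi_i(s/2)+\lambda h_{\varphi_i}(s)$. So halving $s$ acts by a lower triangular matrix with diagonal $2^{-1},\dots,2^{-M},\lambda,\dots,\lambda$, whose last diagonal block is $\lambda I$. Since $\lambda>1/2$, this matrix has a unit lower triangular matrix of eigenvectors. ∎

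*Proof of Lemma 8.* Multiplying $\Gamma_i$ by $\eta^{i-1}$ preserves (a)–(c) and replaces $Q_{ij}$ by $\eta^{i-j}Q_{ij}$. So we may take $Q$ as close to $I$ as we wish, without changing the $\lambda_i$ or $\pi_i$.

Let $\mathcal X=\mathcal Y=\{-1,0,1\}\times\{\pm1\}^{k-1}$, with uniform distribution $\nu$, and let $Sx=(\pi_ix_i)_i$. For small $\tau>0$, put
$$w=\frac1{1-\tau x_1},\qquad q_0=\frac{\nu}{w},\qquad \langle\phi,\phi'\rangle=\mathbb E_\nu[w\phi\phi'] .$$

*Step 1: orthogonalizing the eigenvectors.* For $i\ge2$ and $j\le i$, define
$$\chi_{ij}=\begin{cases}x_j,&\pi_i=\pi_j,\\ x_1x_j,&\pi_i\ne\pi_j,\ j\ge2,\\ x_1^2-\frac23,&\pi_i\ne\pi_j,\ j=1.\end{cases}$$
Each $\chi_{ij}$ has $\nu$-mean zero and satisfies $\chi_{ij}\circ S=\pi_i\chi_{ij}$. Moreover, $\langle\chi_{ij},x_l\rangle\ne0$ exactly when $l=j$. In the last two cases, the nonzero values are $\mathbb E_\nu[wx_1]>0$ and $\frac13\mathbb E_\nu[wx_1]$.

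Set $\phi_1=x_1$, and $\phi_i=x_i+\sum_{j\le i}c_{ij}\chi_{ij}$ for $i\ge2$. When all $c_{ij}=0$, the Gram matrix $M_0$ of the $\phi_i$ is positive and diagonal. At that point, the map
$$(c_{ij})\mapsto(\langle\phi_i,\phi_j\rangle)_{i\ge2,\ j\le i}$$
has an invertible diagonal Jacobian. By the inverse function theorem, every symmetric matrix near $M_0$ with the same $(1,1)$ entry is the Gram matrix for some small coefficients $c_{ij}$.

Apply this to $\omega Q^{-\top}M_0Q^{-1}$, where the scalar $\omega>0$ is chosen to match the $(1,1)$ entry. This matrix tends to $M_0$ as $Q\to I$. The functions $\tilde\phi_j=\sum_iQ_{ij}\phi_i$ then have Gram matrix $\omega M_0$, so they are nonzero and orthogonal. For each $\tau$, take $Q$ close enough to $I$ that all $c_{ij}$ and all entries of $Q-I$ have absolute value at most $\tau$.

The functions $\psi_0=1$ and $\psi_j=w\tilde\phi_j/\langle\tilde\phi_j,\tilde\phi_j\rangle^{1/2}$, for $1\le j\le k$, are orthonormal in $L^2(q_0)$. As $\tau\to0$, $\psi_j$ tends to $\psi_j^*=x_j/\|x_j\|_{L^2(\nu)}$.

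*Step 2: the joint distribution.* Draw $X\sim\nu$. Obtain $Y$ by independently keeping coordinate $j$ with probability $\sqrt{\lambda_j}$ and otherwise resampling it uniformly. This joint distribution is symmetric and strictly positive. It has a spectral expansion
$$\nu(x)\nu(y)\sum_a\sigma_a\psi_a^*(x)\psi_a^*(y)$$
in an orthonormal basis extending $\psi^*_0=1,\psi_1^*,\dots,\psi_k^*$, with $\sigma_0=1$ and $\sigma_j=\sqrt{\lambda_j}$ for $1\le j\le k$.

Apply Gram–Schmidt to the remaining $\psi_a^*$ to extend $\psi_0,\dots,\psi_k$ to an orthonormal basis of $L^2(q_0)$. This basis converges to $(\psi_a^*)$ as $\tau\to0$. Hence, for small $\tau$,
$$P^0(x,y)=q_0(x)q_0(y)\sum_a\sigma_a\psi_a(x)\psi_a(y)$$
is strictly positive and symmetric, with marginals $q_0$. Its maps $f_0=g_0$ multiply the signed measure $q_0\psi_j\propto\nu\tilde\phi_j$ by $\sqrt{\lambda_j}$.

*Step 3: the embedding.* Let $\iota(z)=\nu\cdot(1+\tau\sum_iz_i\phi_i)$. This map is injective, its values have mass one, and $\iota(\Gamma(0))=q_0$. Its linear part sends column $j$ of $Q$ to $\tau\nu\tilde\phi_j$, which $\Phi$ multiplies by $\lambda_j$. So (c) gives the first identity in (3). The second follows from (b) and $\phi_i\circ S=\pi_i\phi_i$. ∎

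## Appendix C: Converse: Missing Proofs

*Proof of Claim 10.* Fix $y^n,w_B,\theta$. As observed in [1], the distance in Definition 1 has expectation at most $2\mu$. This expectation is the total variation distance between the joint law of $X^n$ and the transcript, and the product of its marginals.

Since $X^n$ is independent of $W_B$, the bound survives averaging over $w_B$. It also survives replacing the transcript by its prefix in the given set, or by a dummy symbol if there is none. Thus, with $X^n\sim\mathsf p(X^n|y^n,\theta)$,
$$\sum_tv_t(y^n)\,\mathbb E|u_t(X^n)-\mathbb Eu_t(X^n)|\le4\mu .$$
Apply the triangle inequality and average over $y^n\sim r^n$. This bounds the sum of $\beta_t$ by $8\mu$. The argument for $\alpha_t$ is symmetric. ∎

*Proof of Claim 11.* Let $t$ have length $j$ and parent $t'$. Suppose Alice sent the last message; the other case is symmetric. Then $v_t=v_{t'}$. Since $B_j\subseteq B_{j-1}$ and $t'$ is flat,
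$$\underline v_t\ge\underline v_{t'}\ge(1-\sigma)\overline v_t .$$
As $t$ is not flat, $\overline u_t-\underline u_t>\sigma\overline u_t$. The set $D=\{v_t<\underline v_{t'}\}$ satisfies $r^n(D)\le\sigma$ for every $r\in B_{j-1}$.

Fix $z\in(\underline u_t,\overline u_t)$ and let $U_z=\{u_t<z\}$. Some $q\in A_j$ has $q^n(U_z)>\sigma$, whereas $q_0^n(U_z)<1-\sigma$. Since $A_j$ is connected, some $q'\in A_j$ has $(q')^n(U_z)\in[\sigma,1-\sigma]$.

Choose $r\in E_Y\cap B_{j-1}$ and $\theta$ such that $\hat q=g_\theta(r)$ is within $c/\sqrt n$ of $q'$. The entries of $\hat q$ are at least $\kappa$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give
$$\|(q')^n-\hat q^{\,n}\|_{\rm TV}\le\sqrt{n/(2\kappa)}\;\|q'-\hat q\|\le\sigma/2 .$$
So Lemma 16(a) applies to $U_z$ and $D$ for this $(r,\theta)$.

On the other hand, for every $(r,\theta)$,
$$\beta_t(r,\theta)\ge\underline v_{t'}\int_0^\infty\Pr(X^n\in U_z,\ \tilde X^n\notin U_z,\ Y^n\notin D)\,dz .$$
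Summing over $r\in E_Y$ and $\theta$ yields
$$\sum_{r,\theta}\beta_t(r,\theta)\ \ge\ c_0\sigma\,\underline v_{t'}(\overline u_t-\underline u_t)\ \ge\ c_0\sigma^2(1-\sigma)\,m_t .$$
This proves the claim. ∎

*Proof of Claim 12.* Under hypothesis $0$, let $h_t=u_t(X^n)v_t(Y^n)$. Then $\Pr(h_t>m_t)\le2\sigma\le1/2$. By Lemma 16(b),
$$\mathbb Eh_t\le m_t+\big(\beta_t(p,0)+\alpha_t(q_0,0)\big)/\kappa .$$
The left sides sum to $1$ over $F\cup G$. Claim 10 now gives the first inequality.

For the second, let $t\in G$ and put $e_\theta(y^n)=\Pr(u_t(X^n)<\underline u_t\mid y^n,\theta)$. Since $q_\theta\in A_R$, the mean of $e_\theta$ under $p^n$ is at most $\sigma$. Also $p^n(v_t<\underline v_t)\le\sigma$. Pointwise,
$$\min_\theta\Pr(t,y^n|\theta)\ \ge\ p^n(y^n)\,\underline u_t\underline v_t\,\big(1-\mathbf 1[v_t(y^n)<\underline v_t]-e_0(y^n)-e_1(y^n)\big).$$
Summing over $y^n$ and using flatness gives at least $(1-3\sigma)(1-\sigma)^2m_t\ge(1-5\sigma)m_t$.

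Given $(t,y^n)$, the law of $W_B$ does not depend on $\theta$, so neither does the law of Bob's decision. The sum of his two error probabilities is therefore at least $\sum_{t\in G}\sum_{y^n}\min_\theta\Pr(t,y^n|\theta)$. That sum of errors is at most $2\delta$. ∎

*Proof of Claim 13.* By Lemma 15, there are $r_0,r_1\in\mathcal B$ with $g_0(r_0)=g_1(r_1)$. Regard the two simplices as disjoint. For each point of $\mathcal A$, fix a preimage in $\mathcal B$ under $g_0$ or $g_1$. For each point of $\mathcal B$, fix a preimage in $\mathcal A$ under $f_0$ or $f_1$. Let $M_i$ consist of $q_0,q_1,p,r_0,r_1$ and their first $i$ iterated preimages.

Let $Z_0^X$ be the union of the segments from $q_0$ to the points of $M_R\cap\mathcal A$. Let $Z_0^Y$ be the union of the segments from $p$ to the points of $M_R\cap\mathcal B$. Define
$$Z_j^X=g(Z_{j-1}^Y),\qquad Z_j^Y=f(Z_{j-1}^X).$$
By induction, $Z_j^X\cup Z_j^Y\supseteq M_{R-j}$ for $j\le R$. Both sets are also connected, because their two parts meet at $g_0(r_0)=g_1(r_1)$ and at $f_0(q_0)=f_1(q_1)$, respectively.

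Put $A_j=\bigcup_{i=j}^RZ_i^X$ and $B_j=\bigcup_{i=j}^RZ_i^Y$. These sets are nested and connected, and they contain the required points. They satisfy $A_j\subseteq g(B_{j-1})$ and $B_j\subseteq f(A_{j-1})$.

At most $5(R+1)2^{R+1}$ segments are used, each of length at most $2$. Form $E_X$ and $E_Y$ by taking a smallest $c/\sqrt n$-net of every segment. Since the maps are contractions, the conditions of Lemma 9 hold. ∎

## Appendix D: Achievability: Missing Proofs

*Proof of Claim 14.* By Hoeffding's inequality and a union bound over letters, the type of $n$ independent letters is within $\epsilon$ of its expectation, except with probability at most $\zeta$.

*Correctness.* Under hypothesis $\theta$, with probability at least $1-2\zeta$, both $\|T_{X^n}-q_\theta\|\le\epsilon$ and $\|T_{Y^n}-p\|\le\epsilon$. Since $q_\theta\in g(B_j)$ and $p\in f(A_{j-1})$, every announcement is then "yes". Moreover, $\min\{\ell(T_{X^n}),\Lambda\}$ is at most $1$ if $\theta=0$, and at least $\Lambda-1$ if $\theta=1$. So the final bit is wrong with probability at most $e^{-\xi(\Lambda/2-1)}\le e^{-\xi\Lambda/4}$.

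*Privacy against Bob.* Fix any $y^n$ and $\theta$, and let
$$\mathcal E=\{x^n:\ \|T_{x^n}-g_\theta(T_{y^n})\|\le\epsilon\}.$$
This set has conditional probability at least $1-\zeta$. Whenever Bob says "yes" at stage $j$, every $x^n\in\mathcal E$ has its type in $A_j$. So the announcements are the same for all $x^n\in\mathcal E$.

If the final step is reached, these types lie in $A_J$ within $2\epsilon$ of one another. Their values of $z$ therefore differ by at most $\xi$. The logarithm of the probability of either bit value is 1-Lipschitz in $z$. Lemma 17 now gives the privacy condition with $\mu=\xi+3\sqrt\zeta$.

*Privacy against Alice.* Fix any $x^n,w_A,\theta$, and let
$$\mathcal E=\{y^n:\ \|T_{y^n}-f_\theta(T_{x^n})\|\le\epsilon\}.$$
This set also has conditional probability at least $1-\zeta$. Stage $j$ is reached only if $T_{x^n}\in A_{j-1}$, and then Bob says "yes" for every $y^n\in\mathcal E$. So Alice's view is constant on $\mathcal E$, and Lemma 17 applies again. ∎
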